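\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Number of False Neighbors in Greedy Neighborhood Selection for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many false neighbors the greedy mutual information test can select before it has found all $d\ge2$ neighbors of a node. Over $\alpha$ walk summable Gaussian graphical models, the worst case is exactly $\lceil\alpha^2(d-1)\rceil-1$. Thus $2d-2$ rounds always suffice, whatever the condition number and the edge strengths, and this number cannot be reduced. For every $\alpha>1$ the worst case is infinite, even at bounded degree and with edge strengths bounded below. We also treat inexact selection and finitely many samples, and we show that the pseudo neighborhood bound of Yang, Etesami and Kiyavash for covariance thresholding has the right order.
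\end{abstract}

\section{Introduction}

A common way to learn a Gaussian graphical model is to work on one node at a time. One grows a set of candidates until it contains the neighborhood of the node, and then discards the candidates that are not needed. The set reached before pruning is called the pseudo neighborhood. Its size determines how many rounds are run, how large the inverted matrices are, and on how many variables the empirical covariance must be accurate at once.

Yang, Etesami and Kiyavash \cite{YEK} studied two ways of growing this set. The first adds the node with the largest conditional mutual information. They showed that it is always right for a node with one neighbor, and noted that it can err for larger neighborhoods. The second, designed for walk summable models, adds every node whose conditional covariance passes a threshold. They closed by asking whether the size of the pseudo neighborhood admits a better bound, and whether their technique extends past walk summability.

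\subsection{Related Work}

Let $d$ be the degree of the node, $a$ the smallest normalized edge strength, and $\alpha$ the walk summability parameter. The analysis of the mutual information test in \cite{YEK} follows Johnson, Jalali and Ravikumar \cite{JJR}. It allows active sets of more than $8\kappa^2d$ nodes, where $\kappa$ is a restricted condition number; walk summability gives $\kappa\le(1+\alpha)/(1-\alpha)$. For the closely related orthogonal matching pursuit, Zhang \cite{Zhang} proved that $O(d\kappa\log(2\kappa))$ rounds suffice.

The closest work is that of Kelner, Koehler, Meka and Moitra \cite{KKMM}, who removed the condition number. For attractive models they used supermodularity of the conditional variance to show that $O(d\log(2d/a^2))$ greedy rounds suffice. For walk summable models their number of rounds is polynomial in $d$ and $1/a$. These are the best condition-free bounds that we know of. They also showed that the submodularity ratio of Das and Kempe \cite{DK} can be arbitrarily small on walk summable models. Recently, Jain, Seth and Tomar \cite{JST} proved that this ratio is at least $1-\alpha$ under diagonal dominance with parameter $\alpha$, and that this is sharp. The resulting bound on the number of rounds again diverges as $\alpha\to1$.

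We borrow several ideas. That a wrong greedy choice forces large regression coefficients on the true support is the basis of Tropp's exact recovery condition \cite{Tropp} and of its version for orthogonal least squares \cite{SGIH}. Rescaling by a Perron vector is standard for walk summable models \cite{MJW,RTT,KKMM}. Our counting argument is modeled on Foster's theorem for electrical networks \cite{Foster}, applied to the cliques created by Gaussian elimination (see, e.g., \cite{KS}). Our extremal graph extends the diamond on which Netrapalli et al.\ \cite{NBSS} showed that greedy learning of an Ising model picks a wrong node. Nearly singular pairs of variables, which we use for $\alpha>1$, appear in \cite{MVL} and in the examples of \cite{KKMM} on which greedy selection fails for general models.

\subsection{Our contribution}

We consider two questions. (1) How small can a bound on the pseudo neighborhood be made? (2) Does such a bound survive outside the walk summable class?

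For the mutual information test with the true covariance, we answer both exactly. If $\alpha\le1$ and $d\ge2$, the largest possible number of false neighbors is $\lceil\alpha^2(d-1)\rceil-1$. Neither the condition number nor the edge strength enters, and the total number of rounds is at most $2d-2$. This improves the round bounds of \cite{KKMM} for both attractive and walk summable models. The worst case is attained by an attractive, triangle-free model, and no deterministic rule that sees only the same mutual informations does better. If $\alpha>1$, the test can select about a third of the graph before it completes a neighborhood of size two.

We then show that a factor $\log(1/a)$, as in \cite{KKMM}, is unavoidable if each choice is only optimal up to a fixed factor, and we find its leading constant. With sufficiently accurate choices the factor disappears: $2d-1$ rounds suffice given $d\,\mathrm{poly}(1/a)\log n$ samples. For the thresholding algorithm, in contrast, the bound of \cite{YEK} is tight up to an absolute constant when $\alpha\ge1/2$.

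Section \ref{sec:prelim} fixes notation. Section \ref{sec:mit} treats the mutual information test, and Section \ref{sec:thr} treats thresholding. Section \ref{sec:concl} concludes, and Section \ref{sec:app} contains the deferred proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian graphical models}

Let $X$ be a zero-mean Gaussian vector indexed by $V=\{1,\dots,n\}$, with covariance $\Sigma$ and information matrix $J=\Sigma^{-1}\succ0$. Mutual information does not change when coordinates are rescaled, so we take $J=I-R$, where $R$ has zero diagonal. The nonzero entries of $R$ are the edge weights of the graph. Let $\bar R$ be the entrywise absolute value of $R$. For $\alpha>0$, let $\mathcal M_\alpha$ be the class of models, of any size, with $\|\bar R\|_2\le\alpha$. For $\alpha<1$ these are the $\alpha$ walk summable models \cite{MJW,ATHW}. A model is attractive if $R\ge0$. Between vectors or matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

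We fix a node $i$ with neighborhood $\cN$ and degree $d=|\cN|\ge1$. We write $W=V\setminus\{i\}$, and $B=W\setminus\cN$ for the set of non-neighbors. The number $a>0$ is a lower bound on $|R_{ij}|$ for $j\in\cN$. Unless stated otherwise, nothing is assumed about the other degrees or the other edge weights. We put
\[
\theta=\alpha^2-da^2 .
\]
On $\mathcal M_\alpha$ we have $\theta\ge0$, since row $i$ of $\bar R$ has Euclidean norm at most $\alpha$.

\subsection{Information theoretic quantities}

For $S\subseteq W$ and $j\in W\setminus S$, let $\Sigma_{ij|S}$ and $\rho_{ij|S}$ be the covariance and correlation of $X_i$ and $X_j$ given $X_S$. We define the score of $j$ by
\[
\omega_S(j)=e^{2I(X_i;X_j|X_S)}-1=\frac{\rho_{ij|S}^2}{1-\rho_{ij|S}^2}.
\]
It is an increasing function of the conditional mutual information. A hat marks a quantity computed from the empirical covariance $\hat\Sigma$ of $N$ independent samples. Logarithms are natural unless a base is shown.

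\subsection{Forward selection}

Algorithm \ref{alg} uses the forward step of \cite[Algorithm 1]{YEK} and, as in \cite{KKMM}, postpones pruning to the end.

\begin{algorithm}[H]
\caption{Mutual information test for node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textit{Input:} $\hat\Sigma$, $i$, $a$, number of rounds $T$.
\STATE $S\leftarrow\emptyset$
\WHILE{$|S|<\min\{T,n-1\}$}
\STATE Add to $S$ a node $j\in W\setminus S$ that maximizes $\hat I(X_i;X_j|X_S)$.
\ENDWHILE
\STATE \textit{Output:} $\{j\in S:|\hat\rho_{ij|S\setminus\{j\}}|>a/2\}$.
\end{algorithmic}
\end{algorithm}

The next definition covers exact selection and also weak selection in the sense of \cite{Tem}.

\begin{definition}
Let $0<\gamma\le1$. A \emph{$\gamma$-run} starts from $S=\emptyset$, repeatedly adds a node $u\in W\setminus S$ with
\[
\omega_S(u)\ge\gamma\max_{j\in W\setminus S}\omega_S(j),
\]
and ends as soon as $\cN\subseteq S$. A \emph{greedy run} is a $1$-run. We write $F$ for the number of non-neighbors selected, so that the run has $d+F$ rounds.
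\end{definition}

\subsection{Geometric representation}

Let $Y=(Y_j)_{j\in W}$ be a zero-mean Gaussian vector with information matrix $J_{WW}$. This is the law of $X_W$ given $X_i=0$. Let $c=R_{\cN i}\in\mathbb R^d$ and $y=c^TY_\cN$. The mutual information test is forward regression of $y$ on $Y$, in the following sense.

\begin{lemma}\label{lem:geo}
For $S\subseteq W$ and $j\in W\setminus S$,
\[
\omega_S(j)=\Sigma_{ii|S}\,\lambda_S(j),\qquad\text{where}\quad
\lambda_S(j)=\frac{\Cov(Y_j,y\,|\,Y_S)^2}{\Var(Y_j\,|\,Y_S)}.
\]
If $\cN\subseteq S$, all scores vanish. Otherwise some node of $\cN\setminus S$ has a positive score.
\end{lemma}
\begin{proof}
See Appendix \ref{app:geo}.
\end{proof}

We may therefore compare candidates through $\lambda_S$. A run never leaves the connected component of $i$, since the other nodes have score zero. In proving upper bounds on $F$ we thus assume that the graph is connected.

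Let $f_1,\dots,f_K$ be any ordering of $B$. Regressing each non-neighbor on the neighbors and on the earlier non-neighbors gives
\begin{equation}\label{eq:reg}
Y_{f_k}=\sigma_k\,(z_k^TY_\cN+\xi_k)+(\text{a linear function of }Y_{f_1},\dots,Y_{f_{k-1}}).
\end{equation}
Here $\sigma_k>0$, $z_k\in\mathbb R^d$, and $\xi_k$ is standard normal and independent of $(Y_\cN,Y_{f_1},\dots,Y_{f_{k-1}})$. Let
\[
L_k=\Cov(Y_\cN\,|\,Y_{f_1},\dots,Y_{f_k})^{-1},\qquad Q=\sum_{k=1}^Kz_kz_k^T .
\]
The matrix $L_k$ is the $(\cN,\cN)$ block of the information matrix of $(Y_\cN,Y_{f_1},\dots,Y_{f_k})$. By \eqref{eq:reg}, the conditional density of $Y_{f_k}$ contributes $z_kz_k^T$ to this block. Hence
\begin{equation}\label{eq:L}
L_k=L_{k-1}+z_kz_k^T,\qquad L_K=J_{\cN\cN},\qquad L_0=J_{\cN\cN}-Q .
\end{equation}

\section{False neighbors of the mutual information test}\label{sec:mit}

Let $F^*(d,\alpha)$ be the supremum of $F$ over all models in $\mathcal M_\alpha$, all nodes of degree $d$, and all greedy runs. Our main result evaluates it.

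\begin{theorem}\label{thm:main}
For every $d\ge2$,
\[
F^*(d,\alpha)=\begin{cases}\lceil\alpha^2(d-1)\rceil-1,&0<\alpha\le1,\\ \infty,&\alpha>1.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\alpha\le1$. Theorem \ref{thm:upper} below gives $F<\alpha^2(d-1)$. Proposition \ref{prop:diamond}, with $a$ small, attains every positive integer below $\alpha^2(d-1)$. For $\alpha>1$, apply Proposition \ref{prop:beyond}.
\end{proof}

So, for $\alpha\le1$, the test is free of errors on all of $\mathcal M_\alpha$ if and only if $d\le1+\alpha^{-2}$. In particular, Proposition 1 of \cite{YEK} extends to nodes with two neighbors in every walk summable model, but not to nodes with three. For the parameters of the random instance in \cite{YEK}, namely $\alpha=0.4$ and degree at most $10$, a greedy run selects at most one false neighbor.

\subsection{Algorithm Efficiency}

We do not follow the decrease of the conditional variance. Instead, we assign a positive semidefinite $d\times d$ matrix to each non-neighbor. Walk summability bounds the sum of these matrices, and a non-neighbor can win a round only if its own matrix is large.

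\begin{lemma}\label{lem:budget}
Consider a connected model in $\mathcal M_\alpha$ with $\alpha\le1$, and any ordering of $B$. There are diagonal matrices $D_k\succeq z_kz_k^T$, a diagonal matrix $E$ with $0\prec E\preceq J_{\cN\cN}$, and numbers $\pi_j>0$ with $\sum_{j\in\cN}\pi_j\le1$, such that the following holds. With $D=\sum_kD_k$ and $\theta_j=\alpha^2-c_j^2/\pi_j$, every $j\in\cN$ satisfies
\begin{equation}\label{eq:budget}
D_{jj}\le\theta_jE_{jj},\qquad E_{jj}-D_{jj}\ge1-\alpha+c_j^2/\pi_j .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:budget}.
\end{proof}

\begin{corollary}\label{cor:eig}
In the setting of Lemma \ref{lem:budget}:
\begin{enumerate}
\item[(a)] If $\alpha^2-a^2\le\gamma\le1$ and $0\le m\le d$, the $m$ largest eigenvalues of $L_0^{-1}(D-\gamma Q)$ sum to at most $m(\alpha^2-ma^2)$.
\item[(b)] $\log\det J_{\cN\cN}-\log\det L_0\le-d\log(1-\theta)$.
\end{enumerate}
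\end{corollary}
\begin{proof}
See Appendix \ref{app:eig}.
\end{proof}

\begin{theorem}\label{thm:upper}
For a model in $\mathcal M_\alpha$ with $\alpha\le1$, every greedy run has
\[
F\le(d-1)\bigl(\alpha^2-(d-1)a^2\bigr).
\]
\end{theorem}
\begin{proof}
We begin with a general $\gamma$-run, for later use. Order $B$ so that $f_1,\dots,f_F$ are the selected non-neighbors, in the order of selection. Take $D_k$ from Lemma \ref{lem:budget}, and put $M_k=D_k-z_kz_k^T\succeq0$.

Fix $k\le F$, and let $S$ be the active set just before $f_k$ is added. It consists of $f_1,\dots,f_{k-1}$ and a proper subset of $\cN$. Write
\[
G=\Cov(Y_\cN|Y_S),\qquad h=Gc,\qquad\Lambda=c^TGc=\Var(y|Y_S),\qquad\lambda=\lambda_S(f_k).
\]
Lemma \ref{lem:geo} and the Cauchy--Schwarz inequality give $0<\lambda\le\Lambda$. By \eqref{eq:reg},
\begin{equation}\label{eq:A}
1+z_k^TGz_k=(z_k^Th)^2/\lambda .
\end{equation}
For $j\in\cN\setminus S$ we have $\lambda_S(j)=h_j^2/G_{jj}$, so the choice of $f_k$ implies $G_{jj}\ge\gamma h_j^2/\lambda$. For $j\in\cN\cap S$, both sides of this inequality are zero. Since $D_k$ is diagonal and nonnegative,
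\begin{equation}\label{eq:B}
\tr(D_kG)\ge\gamma\,h^TD_kh/\lambda .
\end{equation}

Now let $\gamma=1$. Subtracting \eqref{eq:A} from \eqref{eq:B} gives
\[
\tr(M_kG)\ge1+h^TM_kh/\lambda\ge1+h^TM_kh/\Lambda .
\]
Conditioning decreases a Gaussian covariance, so
\[
G-hh^T/\Lambda=\Cov(Y_\cN\,|\,Y_S,y)\preceq\Cov(Y_\cN\,|\,y)=:P .
\]
Hence $\tr(M_kP)\ge1$, and $P$ does not depend on $k$. Summing over $k$, we get
\[
F\le\sum_{k=1}^K\tr(M_kP)=\tr\bigl((D-Q)P\bigr).
\]
Finally, $L_0^{1/2}PL_0^{1/2}$ is the orthogonal projection onto the complement of $L_0^{-1/2}c$, which has rank $d-1$. The last trace is therefore at most the sum of the $d-1$ largest eigenvalues of $L_0^{-1}(D-Q)$. Corollary \ref{cor:eig}(a) completes the proof.
\end{proof}

\begin{remark}
The theorem also applies to regression. Let the covariates $Y$ follow a model in $\mathcal M_\alpha$ with $\alpha<1$, and let the response be $c^TY_\cN$ plus independent noise, for any $d$ nonzero coefficients $c$. Population forward regression (orthogonal least squares) maximizes $\lambda_S$, and its choices do not change when $c$ is rescaled. Attach a new node $i$ with weights $\varepsilon c$ and let $\varepsilon\to0$. It follows that at most $\alpha^2(d-1)$ wrong covariates are selected before the support is complete.
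\end{remark}

\subsection{Extremal Models}

\begin{example}[Diamond with $m$ decoys]\label{ex:diamond}
Join $i$ to each of its $d\ge2$ neighbors with weight $a$. Add $m\ge1$ further nodes, called decoys, and join each decoy to every node of $\cN$ with weight $r>0$. The graph is $K_{d,m+1}$.
\end{example}

\begin{lemma}\label{lem:diamond}
In Example \ref{ex:diamond}, $\|\bar R\|_2^2=da^2+mdr^2$. Suppose that this is less than $1$, and let $S$ be a proper subset of the decoys. For every decoy $u\notin S$ and every $j\in\cN$,
\[
\frac{\omega_S(u)}{\omega_S(j)}=\frac{g+d-1}{g+1/(dr^2)},\qquad\text{where}\quad g=\frac1{1-(m-|S|)dr^2}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:diamond}.
\end{proof}

Thus whether a decoy beats a neighbor does not depend on how many decoys have been selected.

\begin{proposition}\label{prop:diamond}
Let $\alpha\le1$, and let $m$ be an integer with $1\le m<(d-1)\theta$. There is an attractive, triangle-free model with $\|\bar R\|_2<\alpha$ and maximum degree $d$ in which every greedy run begins with $m$ non-neighbors.
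\end{proposition}
\begin{proof}
In Example \ref{ex:diamond}, choose $r$ with $1/(d-1)<dr^2<\theta/m$, and apply Lemma \ref{lem:diamond}.
\end{proof}

The bound of Theorem \ref{thm:upper} exceeds $(d-1)\theta$ by $(d-1)a^2<1$. So the worst case is determined to within one node even when $a$ is prescribed.

\begin{remark}
The pruning that \cite[Algorithm 1]{YEK} performs in each round does not prevent these selections. After adding $u$ to $S$, it removes the active nodes $j$ with $\beta_j^2\Sigma_{jj}<\nu\Sigma_{iu|S}^2/\Sigma_{uu}$. Here $\nu<1$, and $\beta$ is the coefficient vector in the regression of $X_i$ on $X_{S\cup\{u\}}$. Since $\beta_u=\Sigma_{iu|S}/\Sigma_{uu|S}$ and $\Sigma_{uu|S}\le\Sigma_{uu}$, the new decoy is kept. By symmetry, so are the earlier ones. That algorithm therefore collects all $m$ decoys first, unless it stops without any true neighbor.
\end{remark}

The example also rules out any better deterministic use of the same statistics. A \emph{score rule} is a deterministic procedure that adds one node per round, and whose only access to the labeled model is through the values $I(X_i;X_j|X_S)$, $j\in W\setminus S$, at its current and past active sets $S$.

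\begin{corollary}
Let $d\ge2$ and $\alpha\le1$. Every score rule, on some model in $\mathcal M_\alpha$ with $|\cN|=d$, begins by selecting $F^*(d,\alpha)$ non-neighbors.
\end{corollary}
\begin{proof}
We may assume $m=F^*(d,\alpha)\ge1$. Take Example \ref{ex:diamond} with $dr^2=1/(d-1)$ and $a$ small. While $S$ is a proper subset of the decoys, Lemma \ref{lem:diamond} shows that all candidates have the same score, which depends only on $|S|$. Feed these scores to the rule for $m$ rounds, and label the $m$ nodes that it picks as the decoys.
\end{proof}

\subsection{Beyond Walk Summability}

The value $F^*(d,\alpha)$ stays at most $d-2$ up to and including $\alpha=1$. The next result shows that it then jumps to infinity, and that neither large degrees nor vanishing edge weights are needed for this.

\begin{proposition}\label{prop:beyond}
Let $\alpha>1$, $d\ge2$ and $r=\min\{\alpha-1,1\}/(d+5)$. For every $m\ge1$ there is a model in $\mathcal M_\alpha$ on $3m+d+1$ nodes, with $|\cN|=d$, in which every greedy run has $F\ge m$. Its maximum degree is at most $\max\{d,6\}$, and all its edge weights have absolute value at least $r$.
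\end{proposition}
\begin{proof}
See Appendix \ref{app:beyond}.
\end{proof}

\subsection{Inexact Selection}

\begin{theorem}\label{thm:weak}
Let $\alpha\le1$ and $0<\gamma<1$. In a model in $\mathcal M_\alpha$, every $\gamma$-run has
\begin{equation}\label{eq:weak}
F\le\frac{d\theta}{\gamma}+d\,\frac{\log(1-\theta)}{\log(1-\gamma)},
\end{equation}
and $F\le d\theta/\gamma$ if $\gamma\ge\alpha^2-a^2$. Conversely, attractive models in $\mathcal M_\alpha$ admit $\gamma$-runs with $F=m$ for each positive integer $m<(d-1)\theta/\gamma$, and with $F=dm$ for each positive integer $m<\log(1-\theta)/\log(1-\gamma)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:weak}.
\end{proof}

For fixed $\gamma<1$, the worst case over all walk summable models is therefore
\[
(1+o(1))\,d\,\frac{\log(1/(da^2))}{\log(1/(1-\gamma))}\qquad\text{as }da^2\to0,
\]
and attractive trees attain it. Any analysis that tolerates a fixed factor of loss in each choice must pay this logarithm.

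\subsection{Sample Complexity}

\begin{theorem}\label{thm:sample}
Consider a model in $\mathcal M_\alpha$ with $\alpha\le1$. Let $\gamma,\delta\in(0,1)$, and suppose that every $\gamma$-run has at most $T$ rounds. There is an absolute constant $C$ such that if
\[
N\ge C\,\frac{T\log n+\log(1/\delta)}{(1-\gamma)^2\,a^2\,(1-\alpha+a^2)},
\]
then Algorithm \ref{alg} returns $\cN$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sample}.
\end{proof}

For $d\ge2$ and $\gamma=\alpha^2-a^2$, Theorem \ref{thm:weak} gives $F<d$. So, with $\delta=n^{-2}$, we may use $T=2d-1$ rounds and $N=O\bigl(da^{-2}(1-\alpha+a^2)^{-3}\log n\bigr)$ samples. For $\gamma=1/2$ we may use $T=\lfloor3d+d\log_2(1/(1-\theta))\rfloor$ and $N=O(Ta^{-4}\log n)$. The latter is within a logarithmic factor of the guarantee for the algorithm HybridMB of \cite{KKMM}. We do not claim that these sample sizes are optimal.

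\section{False neighbors of the thresholding algorithm}\label{sec:thr}

In this section, all edge weights have absolute value in $[a,b]$, and $\alpha<1$. In each round, Algorithm 2 of \cite{YEK} adds every node $j$ with $|\Sigma_{ij|S}|\ge\tau$, where $\tau$ is slightly below $a/(1+\alpha-a^2)$. For normalized models, Theorem 3 of \cite{YEK} bounds the size of its pseudo neighborhood by
\[
\frac{b^2d}{(1-\alpha)^2\tau^2}.
\]
In view of Theorem \ref{thm:main}, one might hope to lower the exponent of $1-\alpha$ or of $\tau$. Neither is possible, even on trees.

\begin{theorem}\label{thm:thr}
Fix $\alpha\in(0,1)$ and $d\ge1$, and let $b=2\alpha/((1+\sqrt5)\sqrt d)$. For all sufficiently small $a$ and all $\tau\in[a/4,a]$, there is a tree model in $\mathcal M_\alpha$, with $|\cN|=d$ and weights in $[a,b]$, in which the first round of thresholding selects at least
\[
\frac{\alpha^4}{110}\cdot\frac{b^2d}{(1-\alpha)^2\tau^2}
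\]
non-neighbors.
\end{theorem}
\begin{proof}
See Appendix \ref{app:thr}.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

The two selection rules of \cite{YEK} behave very differently on walk summable models. Covariance thresholding can collect order $(1-\alpha)^{-2}a^{-2}$ false neighbors, as many as its known bound allows. The mutual information test collects at most $\lceil\alpha^2(d-1)\rceil-1$. This value is attained, it is optimal among score rules, and no finite bound holds for $\alpha>1$.

We leave two questions open.
\begin{itemize}
\item Our upper bounds use the fact that the active set only grows. Does a bound of $O(d)$ rounds hold when pruning is performed in every round?
\item How many samples does the test need in order to finish in $O(d)$ rounds, uniformly over walk summable models?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ATHW} A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. \emph{J. Mach. Learn. Res.}, 13, 2012.
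\bibitem{DK} A. Das and D. Kempe. Approximate submodularity and its applications: subset selection, sparse approximation and dictionary selection. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{Foster} R. M. Foster. The average impedance of an electrical network. In \emph{Contributions to Applied Mechanics (Reissner Anniversary Volume)}, 1949.
\bibitem{JST} S. Jain, A. Seth and Y. Tomar. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.
\bibitem{JJR} C. C. Johnson, A. Jalali and P. Ravikumar. High-dimensional sparse inverse covariance estimation using greedy methods. In \emph{AISTATS}, 2012.
\bibitem{KKMM} J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{NeurIPS}, 2020. arXiv:1905.01282.
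\bibitem{KS} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In \emph{FOCS}, 2016.
\bibitem{MJW} D. M. Malioutov, J. K. Johnson and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem{MVL} S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In \emph{COLT}, 2020.
\bibitem{NBSS} P. Netrapalli, S. Banerjee, S. Sanghavi and S. Shakkottai. Greedy learning of Markov network structure. arXiv:1202.1787, 2012.
\bibitem{RTT} N. Ruozzi, J. Thaler and S. Tatikonda. Graph covers and quadratic minimization. In \emph{Allerton}, 2009.
\bibitem{SGIH} C. Soussen, R. Gribonval, J. Idier and C. Herzet. Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
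\bibitem{Tem} V. N. Temlyakov. Weak greedy algorithms. \emph{Adv. Comput. Math.}, 12, 2000.
\bibitem{Tropp} J. A. Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory}, 50, 2004.
\bibitem{YEK} Y. Yang, J. Etesami and N. Kiyavash. Efficient neighborhood selection for Gaussian graphical models. arXiv:1509.06449, 2015.
\bibitem{Zhang} T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\end{thebibliography}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:geo}}\label{app:geo}

Let $U=W\setminus S$. Given $(X_i,X_S)$, the vector $X_U$ has mean $J_{UU}^{-1}(R_{Ui}X_i+R_{US}X_S)$ and covariance $J_{UU}^{-1}=\Cov(Y_U|Y_S)$. Since $y=R_{iW}Y$, the coefficient of $X_i$ in the mean of $X_j$ is
\[
h_j=(J_{UU}^{-1}R_{Ui})_j=\Cov(Y_j,y|Y_S).
\]
So, given $X_S$, the variable $X_j$ is $h_jX_i$ plus an independent term of variance $\Var(Y_j|Y_S)$. Hence
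\[
\rho_{ij|S}^2=\frac{h_j^2\Sigma_{ii|S}}{h_j^2\Sigma_{ii|S}+\Var(Y_j|Y_S)},
\]
which is equivalent to the stated formula. If $\cN\subseteq S$, then $y$ is a function of $Y_S$ and all $h_j$ vanish. Otherwise $\sum_{j\in\cN\setminus S}c_jh_j=\Var(y|Y_S)>0$, so some $j\in\cN\setminus S$ has $h_j\ne0$. \qed

\subsection{Proof of Lemma \ref{lem:budget}}\label{app:budget}

\paragraph{Definitions.}
The matrix $\bar R$ is irreducible, so its Perron vector $v$ is positive and satisfies $\bar Rv\le\alpha v$. For $j\in\cN$, put
\[
s_j=\frac{(\bar R_{\cN\cN}v_\cN)_j}{v_j},\qquad q_j=\frac{|c_j|v_i}{v_j},\qquad\pi_j=\frac{|c_j|v_j}{\alpha v_i}.
\]
Row $i$ of $\bar Rv\le\alpha v$ gives $\sum_j\pi_j\le1$. Also $c_j^2/\pi_j=\alpha q_j$, so $\theta_j=\alpha(\alpha-q_j)$. Row $j$ gives
\begin{equation}\label{eq:row}
0\le(\bar R_{\cN B}v_B)_j/v_j\le\alpha-s_j-q_j .
\end{equation}
In particular $s_j<\alpha\le1$, so $E=\diag(1-s_j)$ is positive definite. The inequality $2|x_jx_l|\le x_j^2v_l/v_j+x_l^2v_j/v_l$ gives $x^TR_{\cN\cN}x\le\sum_js_jx_j^2$. Thus $E\preceq J_{\cN\cN}$.

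Let $D_k$ be the diagonal matrix with entries $(D_k)_{jj}=|z_{kj}|\,(|z_k|^Tv_\cN)/v_j$. By Cauchy--Schwarz,
\[
(z_k^Tx)^2\le\Bigl(\sum_j|z_{kj}|v_j\Bigr)\Bigl(\sum_j|z_{kj}|x_j^2/v_j\Bigr)=x^TD_kx ,
\]
so $D_k\succeq z_kz_k^T$.

\paragraph{Removing the signs.}
Let $u=f_k$ and $A=\{f_{k+1},\dots,f_K\}$. Marginalizing $Y_A$ and reading off row $u$ of the resulting information matrix gives
\begin{equation}\label{eq:z}
z_k=\frac{R_{\cN u}+R_{\cN A}(I-R_{AA})^{-1}R_{Au}}{\sqrt{1-R_{uA}(I-R_{AA})^{-1}R_{Au}}}.
\end{equation}
A proper principal submatrix of an irreducible nonnegative matrix has strictly smaller spectral radius. So $\|\bar R_{WW}\|_2<1$, even if $\alpha=1$, and $I-\bar R_{WW}$ is also an information matrix. Let $\bar z_k$ be its vectors for the same ordering; they are given by \eqref{eq:z} with $\bar R$ in place of $R$.

By the Neumann series, $|(I-R_{AA})^{-1}|\le(I-\bar R_{AA})^{-1}$. Passing from $R$ to $\bar R$ therefore does not decrease the absolute value of any entry of the numerator of \eqref{eq:z}, and does not increase the denominator. Thus $|z_k|\le\bar z_k$. Applying \eqref{eq:L} and the Schur complement formula to $I-\bar R_{WW}$, we also have
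\[
\sum_k\bar z_k\bar z_k^T=\bar R_{\cN B}(I-\bar R_{BB})^{-1}\bar R_{B\cN}.
\]

\paragraph{Summation.}
The rows of $\bar Rv\le\alpha v$ indexed by $B$, together with $\alpha\le1$, give
\[
\bar R_{B\cN}v_\cN\le\alpha v_B-\bar R_{BB}v_B\le\alpha(I-\bar R_{BB})v_B .
\]
Multiplying by the nonnegative matrix $\bar R_{\cN B}(I-\bar R_{BB})^{-1}$ yields $\sum_k\bar z_k\bar z_k^Tv_\cN\le\alpha\bar R_{\cN B}v_B$. By the definition of $D_k$ and by \eqref{eq:row},
\[
D_{jj}\le\alpha(\alpha-s_j-q_j)=\theta_j-\alpha s_j .
\]
Since $\theta_j\le\alpha$, the right side is at most $\theta_j(1-s_j)=\theta_jE_{jj}$. Since $s_j\le\alpha$,
\[
E_{jj}-D_{jj}\ge1-\theta_j-(1-\alpha)s_j\ge1-\theta_j-\alpha+\alpha^2=1-\alpha+c_j^2/\pi_j .
\]
These are the two inequalities in \eqref{eq:budget}. \qed

\subsection{Proof of Corollary \ref{cor:eig}}\label{app:eig}

For $x\ne0$, Lemma \ref{lem:budget} gives
\[
\mu(x):=\frac{x^TDx}{x^TJ_{\cN\cN}x}\le\frac{\sum_j\theta_jE_{jj}x_j^2}{\sum_jE_{jj}x_j^2}\le\alpha^2-a^2 .
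\]
Suppose that $H$ is symmetric, $H'\succ0$, and $x^THx\le\mu(x)\,x^TH'x$ for all $x\ne0$. By the Courant--Fischer theorem, the $l$-th largest eigenvalue of $H'^{-1}H$ is then at most the $l$-th largest $\theta_j$, for every $l$.

(a) Since $\gamma\ge\mu(x)$ and $Q\succeq0$, we have $x^T(D-\gamma Q)x\le\mu(x)\,x^T(J_{\cN\cN}-Q)x$. So the comparison applies with $H=D-\gamma Q$ and $H'=L_0$. Over any $m$ indices, Cauchy--Schwarz gives $\sum1/\pi_j\ge m^2$, and hence $\sum\theta_j\le m\alpha^2-m^2a^2$.

(b) Since $Q\preceq D$, the comparison applies with $H=Q$ and $H'=J_{\cN\cN}$. Thus
\[
\log\frac{\det J_{\cN\cN}}{\det L_0}=-\log\det(I-J_{\cN\cN}^{-1}Q)\le-\sum_j\log(1-\theta_j)\le\sum_j\phi(\pi_j),
\]
where $\phi(t)=-\log(1-\alpha^2+a^2/t)=\log t-\log((1-\alpha^2)t+a^2)$. This function is increasing and concave on $t>0$. The sum is therefore at most $d\phi(1/d)=-d\log(1-\theta)$. \qed

\subsection{Proof of Lemma \ref{lem:diamond}}\label{app:diamond}

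The graph is bipartite with $\cN$ as one side, and the corresponding block of $R$ is the rank one matrix $\one(a,r,\dots,r)$. This gives the norm.

Condition on $Y_S$ and marginalize the remaining decoys. The information matrix of $Y_\cN$ becomes $I-(m-|S|)r^2\one\one^T$. Its inverse $G$ has eigenvalue $g$ on $\one$ and eigenvalue $1$ on the orthogonal complement, so $G_{jj}=(g+d-1)/d$. We have $y=a\one^TY_\cN$ and $Y_u=r\one^TY_\cN+\xi$, where $\xi$ is standard normal and independent of $(Y_\cN,Y_S)$. Therefore
\[
\lambda_S(j)=\frac{a^2g^2d}{g+d-1},\qquad
\lambda_S(u)=\frac{(ardg)^2}{1+r^2dg}=\frac{a^2g^2d}{g+1/(dr^2)} .
\]
The claim follows from Lemma \ref{lem:geo}. \qed

\subsection{Proof of Proposition \ref{prop:beyond}}\label{app:beyond}

Take nodes $u_0=i,u_1,\dots,u_m$, pairs of twins $\{t_k,t_k'\}$ for $0\le k\le m$, and $d-2$ leaves. Put edges of weight $r$ between $i$ and each leaf, between $u_k$ and both twins of pair $k$, and between each twin of pair $k$ and each twin of pair $k+1$. Join $t_k$ to $t_k'$ with weight $-s$, where $r\le s<1$. The degrees are as stated. The row sums of $\bar R$ are at most $\max\{s+5r,dr\}<\alpha$, so $\|\bar R\|_2<\alpha$.

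Change to the orthogonal coordinates
\[
A_k=(X_{t_k}+X_{t_k'})/\sqrt2,\qquad Z_k=(X_{t_k}-X_{t_k'})/\sqrt2 .
\]
Then $J$ splits into the block $(1-s)I$ on the $Z_k$ and a block $J_s'$ on the other coordinates. The diagonal entries of $J_s'$ are $1$ or $1+s$. Its nonzero off-diagonal entries are $-\sqrt2r$ between $u_k$ and $A_k$, $-2r$ between $A_k$ and $A_{k+1}$, and $-r$ between $i$ and a leaf. In each row, their absolute values sum to at most $\max\{4+\sqrt2,d\}\,r<1$. So $J_s'\succ0$ for all $s\in[0,1]$, including $s=1$, and $J\succ0$ for $s<1$.

Let $S\subseteq W$ contain no twin, and let $u_k\notin S$ with $k\ge1$. Under $J_1'$, the conditional covariance of $X_i$ and $X_{u_k}$ given $X_S$ is a convergent sum of nonnegative weights of walks that avoid $S$. The walk $i,A_0,\dots,A_k,u_k$ has positive weight. By continuity, $\rho_{iu_k|S}$ has a positive limit as $s\to1$.

For a twin $t$, on the other hand, $\Sigma_{it|S}$ stays bounded, while $\Sigma_{ii|S}\ge1$ and $\Sigma_{tt|S}\ge1/(2(1-s))$. So $\rho_{it|S}\to0$.

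There are finitely many sets $S$. Hence, for $s$ close enough to $1$, a greedy run selects no twin until it has selected all of $u_1,\dots,u_m$. These are non-neighbors, and the run cannot end earlier because the twin $t_0$ is a neighbor. \qed

\subsection{Proof of Theorem \ref{thm:weak}}\label{app:weak}

\paragraph{Upper bounds.}
We use the notation from the proof of Theorem \ref{thm:upper}. For $k\le F$, the relations \eqref{eq:A}, \eqref{eq:B} and $D_k\succeq z_kz_k^T$ give $\tr(D_kG)\ge\gamma(1+z_k^TGz_k)$. Since $D_k-\gamma z_kz_k^T\succeq0$ and $G\preceq L_{k-1}^{-1}$,
\begin{equation}\label{eq:C}
\tr\bigl((D_k-\gamma z_kz_k^T)L_{k-1}^{-1}\bigr)\ge\gamma .
\end{equation}
Using $L_{k-1}^{-1}\preceq L_0^{-1}$ and summing, we get $\gamma F\le\tr((D-\gamma Q)L_0^{-1})$. If $\gamma\ge\alpha^2-a^2$, this is at most $d\theta$ by Corollary \ref{cor:eig}(a).

For general $\gamma$, put $\ell=-\log(1-\gamma)$ and
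\[
x_k=\log(1+z_k^TL_{k-1}^{-1}z_k)=\log\det L_k-\log\det L_{k-1}\ge0 .
\]
Then \eqref{eq:C} reads $\tr(M_kL_{k-1}^{-1})\ge1-e^{x_k-\ell}$. The function $1-e^{x-\ell}$ is concave, equals $\gamma$ at $x=0$, and vanishes at $x=\ell$. As $M_k\succeq0$, it follows that
\[
\tr(M_kL_0^{-1})\ge\max\{0,1-e^{x_k-\ell}\}\ge\gamma(1-x_k/\ell).
\]
Sum over $k\le F$. The left sides add up to at most $\tr((D-Q)L_0^{-1})\le d\theta$ by Corollary \ref{cor:eig}(a), and $\sum_kx_k\le-d\log(1-\theta)$ by Corollary \ref{cor:eig}(b). This proves \eqref{eq:weak}.

\paragraph{Lower bounds.}
If $m<(d-1)\theta/\gamma$, use Example \ref{ex:diamond} with $dr^2=\gamma/(d-1)$. By Lemma \ref{lem:diamond}, $\|\bar R\|_2<\alpha$ and the ratio of scores is at least $\gamma$. So a $\gamma$-run may begin with all $m$ decoys.

If $m<\log(1-\theta)/\log(1-\gamma)$, join $i$ to its $d$ neighbors with weight $a$. Give each neighbor $m$ leaves of its own, with weights $r_1,\dots,r_m>0$, where $r_k^2=\gamma(1-\gamma)^{m-k}$. This tree is bipartite with $\cN$ as one side, and $(R^2)_{\cN\cN}=(1-(1-\gamma)^m)I+a^2\one\one^T$. So
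\[
\|\bar R\|_2^2=1-(1-\gamma)^m+da^2<\alpha^2 .
\]
The $d$ branches are independent under the law of $Y$. Suppose that, within the branch of $j\in\cN$, the set $S$ consists of the first $k-1$ leaves. Then
\[
\Var(Y_j|Y_S)=\Bigl(1-\sum_{l\ge k}r_l^2\Bigr)^{-1}=(1-\gamma)^{-(m-k+1)}=:g_k,\qquad\lambda_S(j)=a^2g_k .
\]
For $l\ge k$, the score of leaf $l$ is $r_l^2g_k/(1+r_l^2g_k)$ times that of $j$. This factor is below $1$, and it equals $\gamma$ for $l=k$. Now select the first leaf of every branch, then the second leaf of every branch, and so on. Since $g_k$ decreases in $k$, each choice has exactly $\gamma$ times the largest score. This gives $F=dm$. \qed

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

Put $\beta=a\sqrt{1-\alpha+a^2}$ and $\eta=(1-\gamma)\beta/12$. Since $a\le\alpha\le1$, we have $\beta\le a\le1$.

\paragraph{The best score is not small.}
Let $S\subseteq W$ with $U=\cN\setminus S\ne\emptyset$. Let $G=\Cov(Y_\cN|Y_S)$, $h=Gc$ and $\lambda^*=\max_{j\in U}\lambda_S(j)$. Since $G_{UU}\succeq J_{UU}^{-1}\succeq I/2$,
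\[
\tfrac12\|c_U\|_2^2\le c^TGc=\sum_{j\in U}c_jh_j\le\Bigl(\lambda^*|U|\sum_{j\in U}c_j^2G_{jj}\Bigr)^{1/2}.
\]
Apply Lemma \ref{lem:budget} to the component of $i$. We have $G\preceq L_0^{-1}$ and $L_0\succeq E-D$, so \eqref{eq:budget} gives $G_{jj}\le(1-\alpha+c_j^2/\pi_j)^{-1}$. Hence $\sum_{j\in U}c_j^2G_{jj}$ is at most $1$, and it is at most $\|c_U\|_2^2/(1-\alpha)$ if $\alpha<1$. Using $\|c_U\|_2^2\ge|U|a^2$, we obtain
\[
\lambda^*\ge\tfrac14a^2\max\{a^2,1-\alpha\}\ge\beta^2/8 .
\]
As $\Sigma_{ii|S}\ge1$, the best score is at least $\beta^2/8$. Therefore $\max_j|\rho_{ij|S}|\ge\beta/3$.

\paragraph{Concentration.}
For $N\ge k$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. By a union bound and the assumption on $N$, with probability at least $1-\delta$,
\[
e^{-\eta}\Sigma_{AA}\preceq\hat\Sigma_{AA}\preceq e^{\eta}\Sigma_{AA}\qquad\text{for all }A\subseteq V\text{ with }|A|\le T+1 .
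\]
We work on this event. Schur complements preserve these inequalities, so they also hold for the $2\times2$ covariance $H$ of $(X_i,X_j)$ given $X_S$ whenever $|S|\le T-1$. Put $\zeta_S(j)=\artanh|\rho_{ij|S}|$, so that $\omega_S(j)=\sinh^2\zeta_S(j)$. With $\tilde x=(x_1,-x_2)$,
\[
e^{2\zeta_S(j)}=\frac{1+|\rho_{ij|S}|}{1-|\rho_{ij|S}|}=\max_{x\ne0}\frac{x^THx}{\tilde x^TH\tilde x}.
\]
It follows that $|\hat\zeta_S(j)-\zeta_S(j)|\le\eta$.

\paragraph{Selection.}
Suppose that $\cN\not\subseteq S$ and that the algorithm adds $u$. Let $\zeta^*=\max_j\zeta_S(j)$, so that $\tanh\zeta^*\ge\beta/3$. Then $\zeta_S(u)\ge\zeta^*-2\eta\ge0$, and convexity gives
\[
\sinh\zeta_S(u)\ge\sinh\zeta^*-2\eta\cosh\zeta^*\ge\Bigl(1-\frac{6\eta}{\beta}\Bigr)\sinh\zeta^*=\frac{1+\gamma}2\sinh\zeta^*\ge\sqrt\gamma\,\sinh\zeta^* .
\]
So the algorithm follows a $\gamma$-run until $\cN\subseteq S$, which happens within $T$ rounds.

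\paragraph{Pruning.}
Let $S\supseteq\cN$ be the final active set, let $j\in S$, and write $S'=S\setminus\{j\}$. If $j\notin\cN$, then $\rho_{ij|S'}=0$. If $j\in\cN$, Lemma \ref{lem:geo} gives $\omega_{S'}(j)\ge c_j^2\Var(Y_j|Y_{S'})\ge a^2$, so $|\rho_{ij|S'}|\ge a/\sqrt2$. Since $\tanh$ is $1$-Lipschitz, $|\hat\rho_{ij|S'}|$ is within $\eta\le a/12$ of $|\rho_{ij|S'}|$. The threshold $a/2$ therefore keeps exactly $\cN$. \qed

\subsection{Proof of Theorem \ref{thm:thr}}\label{app:thr}

Let $\varphi=(1+\sqrt5)/2$ and $w=\alpha/\varphi=b\sqrt d$, and put
\[
k=\left\lfloor\frac{w^3}{(1-\alpha^2)\,\tau\sqrt d}\right\rfloor .
\]
Take a tree of depth three rooted at $i$, with successive branching numbers $d,k,k$ and successive edge weights $w/\sqrt d$, $w/\sqrt k$, $w/\sqrt k$. As $a\to0$, $k$ is of order $1/a$. So for small $a$ we have $k\ge d$, and all weights lie in $[a,b]$.

Let $e_0,\dots,e_3$ be the indicators of the four levels, scaled to unit length. Their span is invariant under $R$, which acts on it as $w$ times the adjacency matrix of the path on four vertices. That adjacency matrix has eigenvalues $\pm\varphi$ and $\pm1/\varphi$, and its top eigenvector is positive. By the Perron--Frobenius theorem, $\|\bar R\|_2=w\varphi=\alpha$. Inverting $I-R$ on this span gives
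\[
e_3^T\Sigma e_0=\frac{w^3}{(1-w^2\varphi^2)(1-w^2/\varphi^2)}\ge\frac{w^3}{1-\alpha^2}.
\]
By symmetry, each of the $dk^2$ leaves $u$ has $\Sigma_{iu}=e_3^T\Sigma e_0/(k\sqrt d)\ge\tau$. So all leaves are selected in the first round. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, their number is
\[
dk^2\ge\frac{w^6}{4(1-\alpha^2)^2\tau^2}\ge\frac{\alpha^4}{16\varphi^4}\cdot\frac{b^2d}{(1-\alpha)^2\tau^2},
\]
and $16\varphi^4<110$. \qed

\end{document}
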